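\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bQ}{\bar{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{\bf A Short Proof of Asymptotic Normality for Targeted Learning of Counterfactual Adaptive Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from an adaptive experiment can be used to estimate how participants would have fared under a design that was never run. Zhang, Hudson, Petersen and van der Laan showed that a Targeted Maximum Likelihood Estimator of this quantity is asymptotically normal. Their proof relies on a bracketing maximal inequality for martingales and on the theory of the higher-order Highly Adaptive Lasso (HAL). We give a short, self-contained proof. Given the past and a participant's covariates, that participant's contribution to the remainder has a known range. Hoeffding's lemma, Jensen's inequality and one telescoping sum then bound the remainder directly at the estimator, under the original entropy and convergence assumptions. The HAL case follows from an elementary rounding argument. In that case the limiting variance must be computed at the limit of the targeted fit. We determine when this equals the limit of the initial fit, and show by example that the distinction matters.
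\end{abstract}

\section{Introduction}

\subsection{Overview}

In an adaptive experiment, each participant is randomized with probabilities learned from earlier participants. Only one design can be run, but the investigator often wants to compare several. \citet{zhang2024} proposed to score a candidate design by the mean outcome its randomization probabilities would have produced, and to estimate this score by Targeted Maximum Likelihood Estimation (TMLE). Their main result (Theorem~5 there) states that the estimator is asymptotically normal, under either an entropy condition or a condition involving the Highly Adaptive Lasso (HAL).

The difficulty is that the outcome regression is fitted and evaluated on the same dependent sample. The error therefore contains a martingale evaluated at a function that depends on all the data. The original proof bounds this term by a localized supremum. It converts covering numbers into sequential brackets in a Bernstein-type norm, applies the maximal inequality of \citet[Theorem A.4]{vanhandel2011}, and tunes a shrinking radius. For HAL it also imports a covering theorem and a uniform convergence theorem from \citet{vdl2023}.

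Our proof uses none of these steps or results. It has three parts.

First, we treat the leading term by a characteristic function calculation, which takes a few lines because the increments are bounded.

Second, we bound the expectation of the remainder at the estimator itself. The squared conditional ranges of its increments are controlled by an empirical mean-square norm, and this is the norm in which the estimator converges. Hoeffding's lemma therefore provides the localization, and a single inequality handles every link of a chaining sum, including the first. The complete argument is Appendix~\ref{app:equi}.

Third, we reduce the HAL case to the entropy case, by rounding on dyadic grids and by reading the size of the targeting step from the score equation.

The entropy alternative of the original theorem is proved as stated. In the HAL alternative, the original argument uses one function as the limit of both the initial and the targeted fit, and we prove the theorem in that sense. The two limits agree when the regression is correctly specified. If the function is only the limit of the initial fit, the stated variance can be wrong (Appendix~\ref{app:example}).

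\subsection{Related Work}

\textbf{Inference from adaptive experiments.}
TMLE for adaptive designs goes back to \citet{vdl2008}. The estimand, the estimator, the limit theorem and the decomposition in Theorem~\ref{thm:decomp} are those of \citet{zhang2024}, whose equicontinuity argument is used again by \citet{zhang2025,zhang2026}. If each participant's regression is fitted on earlier data only, the estimation error is an exact martingale and no such argument is needed \citep{hadad2021,saco2026}. That approach changes the estimator.

\textbf{Martingale maximal inequalities.}
Besides \citet{vanhandel2011}, bracketing inequalities are given by \citet{bibaut2021} and \citet{girard2025}. \citet{nishiyama2000} extends the Jain--Marcus and Ossiander central limit theorems to martingales, and \citet{whitehouse2026} use chaining after separating the randomness of the covariates from that of the treatments. These results control suprema in settings broader than ours. The classical combination of the inequalities of \citet{azuma1967} and \citet{dudley1967} gives equicontinuity in the supremum norm. A further step would be needed to use it here, since the estimator is only assumed to converge in mean square.

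\textbf{Sources of the method.}
We use the lemma of \citet{hoeffding1963} in the self-normalized exponential form studied by \citet{delapena2004}. The idea of bounding a process in expectation at a selected index is taken from \citet{russo2020}, and chaining along such an index from \citet{audibert2007} and \citet{asadi2018}. These are the closest antecedents of Appendix~\ref{app:equi}. The compensated exponential in Appendix~\ref{app:clt} is classical \citep[see][]{brown1971}, and the tensor-product expansion in Appendix~\ref{app:hal} is that of \citet{smolyak1963}. Our contribution is to show that these elementary devices suffice for the whole theorem.

Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:clt}--\ref{app:hal} contain the proofs, and Appendix~\ref{app:remarks} compares the assumptions with the original ones.

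\section{TMLE for a Counterfactual Adaptive Design}
\label{sec:setup}

\subsection{Statistical Setup}

\textbf{Data.}
We fix one candidate design and drop the time and design indices of \citet{zhang2024}. Let $n$ be the number of participants whose primary outcome has been observed. The enrollment schedule is independent of the participants and is treated as fixed. Limits are taken as $n\to\infty$, and the designs may vary with $n$. The complete record $O_i$ of participant $i$ contains covariates $W_i\in\mathcal W$, a treatment $A_i\in\{0,1\}$, any surrogate outcomes, and the primary outcome $Y_i\in[0,1]$. The $W_i$ are i.i.d. We write $X_i=(A_i,W_i)\in\cX=\{0,1\}\times\mathcal W$.

\textbf{Randomization.}
Let $\cH(i)$ be the information available just before participant $i$ is treated, which includes $W_i$, and let $C_i$ be a summary of it. The actual and candidate designs assign treatment $a$ with probabilities $g_i(a)$ and $g_i^*(a)$, both known functions of $C_i$. The importance weight is $w_i=g_i^*(A_i)/g_i(A_i)$.

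\textbf{Filtration.}
Since outcomes arrive with a delay, we condition on complete earlier records:
\[
\cG_i=\sigma(O_1,\ldots,O_{i-1},W_i),\qquad E_i=E[\,\cdot\mid\cG_i].
\]
In the model, $A_i$ has law $g_i$ given $\cG_i$. Given $\cG_i$ and $A_i$, the law of $Y_i$ depends only on $X_i$ and has mean $\bQ_0(X_i)$. The conditional law of $(A_i,Y_i)$ is thus the same given $\cG_i$ as given $\cH(i)$, so the conditional moments below agree with those of the original paper.

\subsection{Target Estimand and Its Estimator}

For a bounded function $f$ on $\cX$, put
\begin{equation}\label{eq:Psi}
\Psi_n(f)=\frac1n\sum_{i=1}^n\sum_{a=0}^1 g_i^*(a)f(a,W_i)=\frac1n\sum_{i=1}^nE_i[w_if(X_i)].
\end{equation}
The estimand is $\psi_n=\Psi_n(\bQ_0)$. Given an initial fit $\bQ_n:\cX\to[0,1]$, TMLE shifts its logit by a constant. That is, it sets $\bQ_n^*=T_{\hat\epsilon}\circ\bQ_n$, where $T_\epsilon(q)=qe^\epsilon/(1-q+qe^\epsilon)$ and $\hat\epsilon$ solves the score equation
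\begin{equation}\label{eq:score}
\sum_{i=1}^n w_i\{Y_i-\bQ_n^*(X_i)\}=0.
\end{equation}
The estimator is $\hat\psi_n=\Psi_n(\bQ_n^*)$. All functions and estimators are taken to be measurable. Expressions involving conditional expectations are defined for a fixed function and then evaluated at a random one.

\section{Theoretical Analysis of TMLE}
\label{sec:theory}

Fix $\bQ_1:\cX\to[0,1]$, which will be the limit of $\bQ_n^*$ and may differ from $\bQ_0$. Let $D_i=w_i\{Y_i-\bQ_1(X_i)\}$, and define
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n(D_i-E_iD_i),\qquad
Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{w_if(X_i)-E_i[w_if(X_i)]\bigr\}.
\]
The map $f\mapsto Z_n(f)$ is linear.

\begin{theorem}[Decomposition]\label{thm:decomp}
$\sqrt n(\hat\psi_n-\psi_n)=S_n-Z_n(\bQ_n^*-\bQ_1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:Psi}, the right side is $n^{-1/2}\sum_iw_i\{Y_i-\bQ_n^*(X_i)\}+\sqrt n\,\Psi_n(\bQ_n^*-\bQ_0)$. The sum vanishes by \eqref{eq:score}.
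\end{proof}

The next two conditions are Assumptions 4 and 5 of \citet{zhang2024}.

\begin{assumption}[Strong positivity]\label{as:pos}
All $g_i(a)$ and $g_i^*(a)$ exceed a constant $\zeta>0$. We write $L=1/\zeta$, so that $0\le w_i\le L$.
\end{assumption}

\begin{assumption}[Stable variance]\label{as:var}
$V_n:=n^{-1}\sum_{i=1}^n\mathrm{Var}(D_i\mid\cG_i)\pto\sigma^2\in(0,\infty)$.
\end{assumption}

\begin{theorem}[Normality of the leading term]\label{thm:clt}
Under Assumptions~\ref{as:pos} and~\ref{as:var}, $S_n\dto N(0,\sigma^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:clt}. To treat the remainder, let $N(u,\cQ)$ be the number of supremum-norm balls of radius $u$ needed to cover a class $\cQ$, and set
\[
J(r,\cQ)=\int_0^r\sqrt{\log\{1+N(u,\cQ)\}}\,du,\qquad
\|f\|_n^2=\frac1n\sum_{i=1}^n\max_{a}f(a,W_i)^2.
\]
The seminorm $\|\cdot\|_n$ is random and is bounded by $\|\cdot\|_\infty$.

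\begin{assumption}[Entropy]\label{as:ent}
With probability tending to one, $\bQ_n^*$ lies in a fixed class $\cQ$ of $[0,1]$-valued functions with $J(1,\cQ)<\infty$.
\end{assumption}

\begin{assumption}[Convergence]\label{as:conv}
$\|\bQ_n^*-\bQ_1\|_n\pto0$.
\end{assumption}

These two conditions follow from Assumptions 6 and 7 of \citet{zhang2024}; see Appendix~\ref{app:sn}.

\begin{theorem}[Equicontinuity]\label{thm:equi}
Let Assumption~\ref{as:pos} hold. If $\hat Q$ is any random element of a fixed class $\cQ$ and $E\|\hat Q-\bQ_1\|_n^2\le r^2$ for some $r>0$, then
\begin{equation}\label{eq:main}
E\bigl|Z_n(\hat Q-\bQ_1)\bigr|\le15\,L\,J(r,\cQ).
\end{equation}
Consequently, Assumptions~\ref{as:pos}, \ref{as:ent} and~\ref{as:conv} imply $Z_n(\bQ_n^*-\bQ_1)\pto0$.
\end{theorem}

The proof is in Appendix~\ref{app:equi}. We turn to the alternative hypothesis, in which the initial fit is a HAL estimator.

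\begin{assumption}[Higher-order HAL]\label{as:hal}
We have $\cX\subset[0,1]^d$, and:
\begin{enumerate}
\item[(i)] $\bQ_n$ is a HAL fit of order $m\ge1$ with variation norm at most a constant $M>0$;
\item[(ii)] $\|\bQ_n-\bQ_1\|_n\pto0$, and $\kappa:=E\sum_a\{\bQ_1(1-\bQ_1)\}(a,W_1)>0$;
\item[(iii)] $\Psi_n(\bQ_0-\bQ_1)\pto0$.
\end{enumerate}
\end{assumption}

This is Assumption 8 of \citet{zhang2024} with the role of $\bQ_1$ made explicit. The convergence in (ii) is a premise of the sentence that introduces that assumption, and $\kappa>0$ says only that the logit of $\bQ_1$ is not almost surely infinite. For least-squares HAL, Lemma~\ref{lem:cons} derives both parts of (ii) from the definition of the estimator and its target. Condition (iii) holds trivially if $\bQ_1=\bQ_0$. In general, by the next result, it is equivalent to the requirement that $\bQ_n^*$ converge to $\bQ_1$, which \citet{zhang2024} state after their Theorem 3 and use in their Appendix F.

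\begin{corollary}\label{cor:hal}
Under Assumptions~\ref{as:pos} and~\ref{as:hal}(i)--(ii), condition (iii) is equivalent to Assumption~\ref{as:conv}. When it holds, so does Assumption~\ref{as:ent}, and hence $Z_n(\bQ_n^*-\bQ_1)\pto0$.
\end{corollary}

The proof is in Appendix~\ref{app:hal}. We now obtain the main result of \citet{zhang2024}.

\begin{theorem}[Asymptotic normality of TMLE]\label{thm:main}
Let Assumptions~\ref{as:pos} and~\ref{as:var} hold, together with either Assumptions~\ref{as:ent} and~\ref{as:conv} or Assumption~\ref{as:hal}. Then
\[
\sqrt n(\hat\psi_n-\psi_n)\dto N(0,\sigma^2).
\]
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:decomp}, the first term converges to $N(0,\sigma^2)$ by Theorem~\ref{thm:clt}. The second tends to zero in probability by Theorem~\ref{thm:equi} or Corollary~\ref{cor:hal}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The remainder of this TMLE is linear in the regression error, and the range of each increment is known before treatment is assigned. These two facts allow Hoeffding's lemma to replace the bracketing theory of martingale processes. They also give the finite-sample bound \eqref{eq:main}, which turns any mean-square rate for the regression into a rate for the remainder. The argument uses the boundedness of the weights, and it does not replace the general inequalities for designs whose exploration probabilities tend to zero.

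\appendix

\section{Proof of Normality of the Leading Term}
\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\xi_j=D_j-E_jD_j$ and $v_j=E_j\xi_j^2$, so that $|\xi_j|\le2L$ and $v_j\le L^2$. Fix $s\in\mathbb R$ and define
\[
U_k=\exp\Bigl\{\sum_{j\le k}\Bigl(\frac{\mathrm is\xi_j}{\sqrt n}+\frac{s^2v_j}{2n}\Bigr)\Bigr\},\qquad 0\le k\le n.
\]
Then $|U_k|\le e^{s^2L^2/2}$. Since $U_{k-1}$ and $v_k$ are $\cG_k$-measurable, Taylor's formula gives
\[
E_kU_k=U_{k-1}\,e^{s^2v_k/(2n)}\Bigl\{1-\frac{s^2v_k}{2n}+O(n^{-3/2})\Bigr\}=U_{k-1}+O(n^{-3/2}),
\]
with constants depending only on $s$ and $L$. Taking expectations and summing over $k$ yields $E\,e^{\mathrm isS_n+s^2V_n/2}=EU_n\to1$. By bounded convergence, $E|e^{s^2V_n/2}-e^{s^2\sigma^2/2}|\to0$. Hence $Ee^{\mathrm isS_n}\to e^{-s^2\sigma^2/2}$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Proof of the Equicontinuity Result}
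\label{app:equi}

Hoeffding's lemma states that if $|\xi|\le c$, then $Ee^{\lambda(\xi-E\xi)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.

\begin{lemma}\label{lem:finite}
Let Assumption~\ref{as:pos} hold. Let $\hat f$ be chosen, using all the data, from a fixed set $F$ of at most $N$ bounded functions. If $E\|\hat f\|_n^2\le r^2$ with $r>0$, then $E|Z_n(\hat f)|\le Lr\sqrt{2\log(2N)}$.
\end{lemma}

\begin{proof}
For fixed $f$ we have $|w_if(X_i)|\le L\max_a|f(a,W_i)|$, and this bound is $\cG_i$-measurable. Applying Hoeffding's lemma conditionally on $\cG_n,\ldots,\cG_1$ in turn gives
\[
E\exp\bigl\{\lambda Z_n(f)-\tfrac12\lambda^2L^2\|f\|_n^2\bigr\}\le1.
\]
For $\lambda>0$, use Jensen's inequality and bound the selected term by the sum of all terms:
\[
\lambda E|Z_n(\hat f)|-\tfrac12\lambda^2L^2r^2
\le\log E\sum_{f\in F\cup(-F)}\exp\bigl\{\lambda Z_n(f)-\tfrac12\lambda^2L^2\|f\|_n^2\bigr\}\le\log(2N).
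\]
Now take $\lambda=\sqrt{2\log(2N)}/(Lr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
We may assume $J(r,\cQ)<\infty$. Let $h=\hat Q-\bQ_1$, $r_j=2^{-j}r$ and $N_j=N(r_j,\cQ)$. For $j\ge0$, fix a supremum-norm $r_j$-net of $\cQ-\bQ_1$ with $N_j$ points, and let $h_j$ be its first point within $r_j$ of $h$. Put $h_{-1}=0$. Since $Z_n$ is linear and $|Z_n(f)|\le2L\sqrt n\,\|f\|_\infty$,
\[
Z_n(h)=\sum_{j\ge0}Z_n(h_j-h_{j-1}).
\]
The difference $h_j-h_{j-1}$ ranges over a fixed set of at most $N_j^2$ functions, and it satisfies $E\|h_j-h_{j-1}\|_n^2\le(3r_j)^2$. For $j\ge1$ this holds because its supremum norm is at most $r_j+r_{j-1}$. For $j=0$ it holds because $\|h_0\|_n\le\|h\|_n+r$. Lemma~\ref{lem:finite} and the inequality $2N^2\le(1+N)^3$ give
\[
E|Z_n(h)|\le3\sqrt6\,L\sum_{j\ge0}r_j\sqrt{\log(1+N_j)}\le6\sqrt6\,L\,J(r,\cQ).
\]
The last step uses $N(u,\cQ)\ge N_j$ on $(r_{j+1},r_j]$, an interval of length $r_j/2$. Since $6\sqrt6<15$, this proves \eqref{eq:main}.

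For the second claim, add $\bQ_1$ to $\cQ$, which keeps $J$ finite. Let $\hat Q=\bQ_n^*$ if $\bQ_n^*\in\cQ$, and $\hat Q=\bQ_1$ otherwise. By Assumption~\ref{as:conv} and bounded convergence, $E\|\hat Q-\bQ_1\|_n^2\to0$. As $J(r,\cQ)\to0$ when $r\to0$, \eqref{eq:main} gives $E|Z_n(\hat Q-\bQ_1)|\to0$. Finally, $P(\hat Q=\bQ_n^*)\to1$.
\end{proof}

\section{The Highly Adaptive Lasso Case}
\label{app:hal}

A HAL fit of order $m\ge1$ with variation norm at most $M$ is a finite sum
\begin{equation}\label{eq:hal}
f(x)=\sum_\nu\beta_\nu\prod_{l=1}^d\varphi_{\nu l}(x_l),\qquad\sum_\nu|\beta_\nu|\le M,\qquad x\in[0,1]^d,
\end{equation}
where each factor is either $1$ or a spline $(x_l-u)_+^p/p!$ with $u\in[0,1]$ and $1\le p\le m$. The only property we need is that each factor is $1$-Lipschitz and bounded by $1$. Let $\cS_M$ consist of the functions $\cX\to[0,1]$ that are restrictions of uniform limits of such sums. This class is convex. Taking limits admits integrals of splines against signed measures of total variation at most $M$.

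\subsection{Entropy and the Targeting Step}

\begin{lemma}\label{lem:ent}
$\log N(u,\cS_M)=O(u^{-3/2})$ as $u\to0$.
\end{lemma}

\begin{proof}
For a function $\varphi$ on $[0,1]$, let $\pi_j\varphi(x)=\varphi(2^{-j}\lfloor2^jx\rfloor)$ and $\Delta_j=\pi_j-\pi_{j-1}$, with $\pi_{-1}=0$. Each factor in \eqref{eq:hal} satisfies $\varphi=\sum_{j\ge0}\Delta_j\varphi$ and $\|\Delta_j\varphi\|_\infty\le2^{-j}$. For $\bj=(j_1,\ldots,j_d)$, let $\Delta_{\bj}$ apply $\Delta_{j_l}$ in coordinate $l$, and write $|\bj|=\sum_lj_l$. Taking products, sums and uniform limits, we get
\[
f=\sum_{\bj}\Delta_{\bj}f,\qquad\|\Delta_{\bj}f\|_\infty\le M2^{-|\bj|}.
\]
Moreover, $\Delta_{\bj}f$ is constant on the cells of a fixed partition with at most $2^{|\bj|+d}$ cells.

Discard the terms with $|\bj|>k$, and round the values of the others to multiples of $M2^{-k}$. The error is at most
\[
M\sum_{p>k}(p+1)^{d-1}2^{-p}+M(k+1)^d2^{-k}=O(k^d2^{-k}).
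\]
The result is determined by at most $(k+1)^d2^{k+d}$ values, each with at most $2^{k+1}+1$ possibilities. The logarithm of the number of possible results is therefore $O(k^{d+1}2^k)$. Choose $2^k$ of order $u^{-5/4}$.
\end{proof}

We will use the fact that an average of $n$ uniformly bounded martingale differences has variance $O(1/n)$. In particular, by \eqref{eq:Psi}, any $\hat Q$ with $\|\hat Q-\bQ_1\|_n\pto0$ satisfies
\begin{equation}\label{eq:lln}
\frac1n\sum_iw_i\{Y_i-\hat Q(X_i)\}=\frac1n\sum_iD_i+o_P(1)=\Psi_n(\bQ_0-\bQ_1)+o_P(1).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:hal}]
If Assumption~\ref{as:conv} holds, then \eqref{eq:score} and \eqref{eq:lln} with $\hat Q=\bQ_n^*$ give (iii).

Conversely, assume (iii). The difference
\[
T_\epsilon(q)-q=\frac{q(1-q)(e^\epsilon-1)}{1-q+qe^\epsilon}
\]
is zero or has the sign of $\epsilon$, and its absolute value is at least $q(1-q)(1-e^{-|\epsilon|})$. Hence \eqref{eq:score} implies
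\[
(1-e^{-|\hat\epsilon|})\,\frac1n\sum_iw_i\{\bQ_n(1-\bQ_n)\}(X_i)\le\Bigl|\frac1n\sum_iw_i\{Y_i-\bQ_n(X_i)\}\Bigr|.
\]
The right side is $o_P(1)$ by \eqref{eq:lln} and (iii). By the argument for \eqref{eq:lln}, the average on the left equals $\Psi_n(\bQ_1(1-\bQ_1))+o_P(1)$. This is at least $\zeta\kappa+o_P(1)$ by the law of large numbers for the $W_i$. Thus $\hat\epsilon\pto0$.

The map $(\epsilon,q)\mapsto T_\epsilon(q)$ is Lipschitz on $[-1,1]\times[0,1]$. So $\|\bQ_n^*-\bQ_n\|_\infty\pto0$, which together with (ii) gives Assumption~\ref{as:conv}. Also, $\bQ_n^*$ lies with probability tending to one in
\[
\cQ=\{T_\epsilon\circ f:|\epsilon|\le1,\ f\in\cS_M\}.
\]
Lemma~\ref{lem:ent} and a grid for $\epsilon$ give $\log N(u,\cQ)=O(u^{-3/2})$. Hence Assumption~\ref{as:ent} holds, and Theorem~\ref{thm:equi} applies.
\end{proof}

\subsection{Convergence of the Initial Fit}

The proof of Theorem~\ref{thm:main} is now complete. We add a direct verification of Assumption~\ref{as:hal}(ii) for least-squares HAL under adaptive sampling. Define
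\[
\hat R_n(f)=\frac1n\sum_i\{Y_i-f(X_i)\}^2,\qquad R_n(f)=\frac1n\sum_iE_i\bigl[\{Y_i-f(X_i)\}^2\bigr].
\]
Call $\bQ_1\in\cS_M$ a \emph{target} if $R_n(\bQ_1)\le\inf_{\cS_M}R_n+o_P(1)$. For example, $\bQ_0$ is a target whenever it belongs to $\cS_M$. The least-squares fit over $\cS_M$ satisfies
\begin{equation}\label{eq:erm}
\hat R_n(\bQ_n)\le\hat R_n(\bQ_1)+o_P(1).
\end{equation}
So does the fit over any data-dependent submodel of $\cS_M$ whose $\|\cdot\|_n$-distance from $\bQ_1$ tends to zero in probability. Without that property, no fit in the submodel could converge to $\bQ_1$.

\begin{lemma}\label{lem:cons}
Let Assumptions~\ref{as:pos} and~\ref{as:var} hold. If $\bQ_1$ is a target and $\bQ_n\in\cS_M$ satisfies \eqref{eq:erm}, then Assumption~\ref{as:hal}(ii) holds.
\end{lemma}

\begin{proof}
For fixed $f$, the martingale average $\hat R_n(f)-R_n(f)$ is $o_P(1)$. This is uniform over $\cS_M$, because both risks are Lipschitz in $\|\cdot\|_\infty$ and $\cS_M$ has finite nets. By \eqref{eq:erm}, $R_n(\bQ_n)\le\inf_{\cS_M}R_n+o_P(1)$. The parallelogram identity and the convexity of $\cS_M$ now give
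\[
\tfrac{\zeta}{2}\|\bQ_n-\bQ_1\|_n^2\le R_n(\bQ_n)+R_n(\bQ_1)-2R_n\bigl(\tfrac12(\bQ_n+\bQ_1)\bigr)\le o_P(1).
\]

Suppose $\kappa=0$, so that $\bQ_1(a,W_i)\in\{0,1\}$ almost surely. The constant $c=\min(M,1/2)$ lies in $\cS_M$, and $(\bQ_0-\bQ_1)(c-\bQ_1)\ge c|\bQ_0-\bQ_1|$ at these points. For $0<t<1$,
\[
R_n\bigl(\bQ_1+t(c-\bQ_1)\bigr)-R_n(\bQ_1)\le t^2-\frac{2tc\zeta}{n}\sum_{i,a}|\bQ_0-\bQ_1|(a,W_i).
\]
Since $\bQ_1$ is a target, letting $n\to\infty$ and then $t\to0$ shows that $\bQ_0(a,W_1)=\bQ_1(a,W_1)\in\{0,1\}$ almost surely. Then $Y_i=\bQ_1(X_i)$ and $V_n=0$, contradicting $\sigma^2>0$.
\end{proof}

\section{Additional Remarks on the Assumptions}
\label{app:remarks}

\subsection{The Original Convergence Condition}
\label{app:sn}

Assumption 6 of \citet{zhang2024} is our Assumption~\ref{as:ent} with $\bQ_n^*\in\cQ$ always. Their Assumption 7 requires $s_n(h)\pto0$ for $h=\bQ_n^*-\bQ_1$, where
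\[
s_n^2(f)=\frac1n\sum_iE\bigl[\phi(w_i|f(X_i)|/\upsilon)\mid C_i\bigr],\qquad\phi(x)=e^x-x-1,\qquad\upsilon=8(1-\zeta)/\zeta.
\]
Write $m_f(w)=\max_a|f(a,w)|$. Since $\phi(x)\ge x^2/2$ for $x\ge0$ and $E_i[w_i^2f(X_i)^2]\ge\zeta^2m_f(W_i)^2$,
\[
\rho_n^2(f):=\frac1n\sum_iE[m_f(W_i)^2\mid C_i]\le\frac{2\upsilon^2}{\zeta^2}\,s_n^2(f).
\]
When the summary $C_i$ includes $W_i$, we have $\rho_n=\|\cdot\|_n$, and Assumption~\ref{as:conv} follows at once.

It also follows for an arbitrary summary. Fix $u>0$, let $h'$ be a point within $u$ of $h$ in a fixed finite net of $\cQ-\bQ_1$, and put $B=\{m_{h'}>2u\}$. Then $m_h>u$ on $B$ and $m_h\le3u$ off $B$. With $p_i(\cdot)=P(W_i\in\cdot\mid C_i)$ and $0/0=0$, the Cauchy--Schwarz inequality gives
\[
\|h\|_n^2\le9u^2+\frac1n\sum_i1_B(W_i)\le9u^2+\Bigl\{\frac1n\sum_ip_i(B)\Bigr\}^{1/2}\Bigl\{\frac1n\sum_i\frac{1_B(W_i)}{p_i(B)}\Bigr\}^{1/2}.
\]
The first factor is at most $\rho_n(h)/u=o_P(1)$. The second is $O_P(1)$, because its square has mean at most one for each of the finitely many possible sets $B$. Since $u$ is arbitrary, $\|h\|_n\pto0$.

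\subsection{The Initial and Targeted Limits}
\label{app:example}

Condition (iii) cannot be deleted from Assumption~\ref{as:hal}. Take a constant covariate, $g_i(1)=1/2$, $g_i^*(1)=3/4$, and i.i.d.\ Bernoulli$(1/2)$ outcomes independent of treatment. Then $\psi_n=1/2$, $Ew_i=1$ and $Ew_i^2=5/4$. Fit least-squares HAL with $M=1/4$. Every function in \eqref{eq:hal} is at most $1/4$, while both arm means exceed $1/4$ with probability tending to one. On that event $\bQ_n\equiv1/4$.

With $\bQ_1\equiv1/4$, Assumptions~\ref{as:pos}, \ref{as:var} and~\ref{as:hal}(i)--(ii) hold, and
\[
\sigma^2=\mathrm{Var}\{w_i(Y_i-\tfrac14)\}=\tfrac54\cdot\tfrac5{16}-\tfrac1{16}=\tfrac{21}{64}.
\]
However, \eqref{eq:score} gives $\hat\psi_n=\sum_iw_iY_i/\sum_iw_i$ on the same event. The limiting variance of $\sqrt n(\hat\psi_n-\psi_n)$ is therefore $E[w_i^2(Y_i-\frac12)^2]=20/64$. This is the value that Theorem~\ref{thm:main} gives, through Assumptions~\ref{as:ent} and~\ref{as:conv}, when $\bQ_1$ is taken to be the targeted limit $1/2$.

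\end{document}
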